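# On cutting planes and counting

Claude

*Autonomous unpublished manuscript*

We give a short proof of Schrijver's theorem that finitely many rounds of Chvátal–Gomory cuts reduce any rational polyhedron, bounded or not, to its integer hull. A counting argument replaces the usual induction over faces.

## 1. Introduction

Let $X\subset\mathbb R^n$ be closed and convex, and write $X_I=\operatorname{conv}(X\cap\mathbb Z^n)$. If $w$ is an integral vector and $wx\le\delta$ holds throughout $X$, we call $wx\le\lfloor\delta\rfloor$ a *cut* for $X$. Put

$$X'=\{x\in X\mid x\text{ satisfies all cuts for }X\},\qquad X^{(0)}=X,\qquad X^{(t+1)}=(X^{(t)})'. \tag{1}$$

The sets $X^{(t)}$ are closed and convex, decrease with $t$, and contain $X_I$. Moreover, $X\subset Y$ implies $X'\subset Y'$. Schrijver [12] proved that if $P$ is a rational polyhedron, then so is $P'$, and $P^{(t)}=P_I$ for some $t$.¹ The second assertion is our main subject. For bounded polyhedra it is due to Chvátal [2], who built on the work of Gomory [9].

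The proof in [12], like its textbook versions [13, Chapter 23] and [3, Chapter 5], proceeds by induction on the dimension. A face without lattice points is emptied by cuts in a space of lower dimension, and these cuts are then rotated until they are valid for the whole polyhedron (cf. Cornuéjols and Patil [6] on the role of this step).

We argue differently. To derive an inequality of $P_I$, we fix in advance a large cube of integral objective vectors. A count shows that, until the inequality is about to hold, at least one of them has a fractional maximum, which the next round lowers to an integer or beyond. This can happen only finitely often. Unbounded directions parallel to the inequality are first projected away. No faces, rotated cuts or changes of lattice basis occur, and the polyhedrality of $P'$ is not needed.

The count starts from a comparison of the maxima of $w$ and $w+e_i$, an idea familiar from the integrality theorem of Hoffman [10] and Edmonds and Giles [8]. The closest argument known to us is de la Salle's proof [7] of Thurston's theorem [14] on integer-valued seminorms. It makes the same comparison in a limit at an exposed point, assuming that all integral vectors have integral maxima. The projection adapts a standard device from the theory of lattice-free convex sets (cf. [1]). Our contribution is the finite count and the termination argument based on it. The proofs of (i) in Section 2 and of Theorem 1 are known, and are included for completeness.

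¹ A *rational polyhedron* is a set $\{x\in\mathbb R^n\mid Ax\le b\}$ with $A$ and $b$ rational. *Lattice points* are elements of $\mathbb Z^n$, and $e_1,\dots,e_n$ are the unit vectors. In [12], $P'$ is the intersection of the sets $H_I$ over all rational half-spaces $H\supset P$. This agrees with (1), since dividing $wx\le\delta$ by the greatest common divisor of the components of $w$ can only strengthen the cut. Also, [12] works in $\mathbb Q^n$. As a rational polyhedron is the closure of its set of rational points, the two theorems of [12] follow from ours by intersecting with $\mathbb Q^n$.

## 2. Two preliminaries

(i) We use the Minkowski–Weyl theorem [13, Chapter 7]: the rational polyhedra are exactly the sums of the convex hull of finitely many rational points and the cone generated by finitely many rational vectors. In particular, every rational polyhedron has the form

$$P=Q+\operatorname{cone}\{r_1,\dots,r_k\},\qquad Q\text{ compact and convex},\quad r_1,\dots,r_k\in\mathbb Z^n. \tag{2}$$

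*If $P$ has the form (2), then $P_I$ is the solution set of finitely many inequalities $cx\le d$, each with $c$ and $d$ integral and $cr_j\le0$ for all $j$* (cf. Meyer [11]).

Indeed, let $V$ be the finite set of lattice points in $Q+\{\sum\lambda_jr_j\mid 0\le\lambda_j\le1\}$. Splitting off the integer parts of the coefficients of the $r_j$ shows that $P\cap\mathbb Z^n=V+\{\sum\lambda_jr_j\mid\lambda_j\in\mathbb Z_{\ge0}\}$. Hence $P_I=\operatorname{conv}V+\operatorname{cone}\{r_1,\dots,r_k\}$, which is a rational polyhedron. If $V\neq\emptyset$, any integral system defining it will do. If $V=\emptyset$, take $0x\le-1$.

(ii) The following count is the heart of the proof.

**Lemma.** *Let $\rho$ and $m$ be positive integers with $m>2n\rho$, and let $W=a+\{1,\dots,m\}^n$ with $a\in\mathbb Z^n$. Let $X\subset\mathbb R^n$, and suppose that for each $w\in W$ the maximum $h(w)$ of $wx$ over $X$ is attained at a point $x^w\in[-\rho,\rho]^n$. If all these maxima are integers, then some $x^w$ is a lattice point.*

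**Proof.** Let $w$ and $v=w+e_i$ belong to $W$. From $h(v)\ge vx^w=h(w)+x^w_i$ and $h(w)\ge wx^v=h(v)-x^v_i$ we get

$$x^w_i\;\le\;h(v)-h(w)\;\le\;x^v_i. \tag{3}$$

So as $w$ moves along a line of $W$ in direction $e_i$, the coordinate $x^w_i$ never decreases, and there is an integer (weakly) between any two consecutive values. It therefore visits each of the $2\rho$ intervals $(j,j+1)$, $j=-\rho,\dots,\rho-1$, at most once. There are $m^{n-1}$ lines in each of the $n$ directions. Hence $x^w$ has a fractional coordinate for at most $2n\rho\,m^{n-1}<m^n=|W|$ vectors $w$. ∎

## 3. Theorems

We begin with polyhedrality, following [4, Chapter 6] and [3, Chapter 5]. The proof of Theorem 2 does not depend on it.

**Theorem 1.** *If $P$ is a rational polyhedron, then so is $P'$.*

**Proof.** We may assume that $P=\{x\mid Ax\le b\}\ne\emptyset$, with $A$ and $b$ integral. Consider the cuts $(fA)x\le\lfloor fb\rfloor$, where $fA$ is integral and all components of $f$ lie in $[0,1]$. Their coefficients are bounded integers, so there are only finitely many. We show that any $x\in P$ satisfying them belongs to $P'$.

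Let $w$ be integral and at most $\delta$ on $P$. By linear programming duality, $w=yA$ and $yb\le\delta$ for some $y\ge0$. Put $f=y-\lfloor y\rfloor$, rounding componentwise. Then $fA=w-\lfloor y\rfloor A$ is integral, and

$$wx=\lfloor y\rfloor Ax+fAx\le\lfloor y\rfloor b+\lfloor fb\rfloor=\lfloor yb\rfloor\le\lfloor\delta\rfloor. \qquad ∎$$

**Theorem 2.** *Let $P$ be a rational polyhedron or, more generally, a set of the form (2). Then $P^{(t)}=P_I$ for some $t$.*

**Proof.** Let $c$ and $d$ be integral, with $cr_j\le0$ for all $j$ and $cx\le d$ for all lattice points $x$ of $P$. By (i) of Section 2, it suffices to show that any such inequality $cx\le d$ holds on some $P^{(t)}$. We use induction on $k$.

*Case 1: $cr_j<0$ for all $j$.* (This includes $k=0$.) The set $R=\{x\in P\mid cx\ge d\}$ is compact, since any point $q+\sum\lambda_jr_j$ of $R$, with $q\in Q$ and $\lambda_j\ge 0$, satisfies $\sum\lambda_j\le cq-d$. Choose a positive integer $\rho$ with $R\subset[-\rho,\rho]^n$, and put

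$$m=2n\rho+1,\qquad W=2m^2c+\{1,\dots,m\}^n. \tag{4}$$

Suppose that $cx\le d$ holds on no $P^{(t)}$. Fix $t$. There is a point $y\in P^{(t)}$ with $cy>d+\frac12$, for otherwise $cx\le d$ would be a cut for $P^{(t)}$.

Let $w\in W$, and let $x\in P^{(t)}$ satisfy $cx\le d$. The segment from $x$ to $y$ contains a point $z$ with $cz=d$. Both $y$ and $z$ lie in $R$, so

$$w(y-z)\ge 2m^2\cdot\tfrac12-2n\rho m>0. \tag{5}$$

As $y-x$ is a positive multiple of $y-z$, it follows that $wx<wy$. Hence $w$ has a maximum $h_t(w)$ over $P^{(t)}$, namely its maximum over the compact set $P^{(t)}\cap R$, and every maximizer satisfies $cx>d$. So the maximizers lie in $R$, and none of them is a lattice point.

By the Lemma, $h_t(w)$ is fractional for some $w\in W$. Since $h_{t+1}(w)\le\lfloor h_t(w)\rfloor$ for every $w\in W$, the integer

$$\sum_{w\in W}\lceil h_t(w)\rceil \tag{6}$$

decreases strictly in every round. But it is at least $\sum_{w\in W}\min_{x\in R}wx$ for all $t$, a contradiction.

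*Case 2: $cr_j=0$ for some $j$, say for $r=r_k$.* If $r=0$, we omit it and apply induction. Otherwise we rescale $r$ so that its components are relatively prime, and choose an integral vector $g$ with $gr=1$. The linear map

$$\pi x=x-(gx)\,r \tag{7}$$

has an integral matrix, and satisfies $\pi r=0$ and $c\pi=c$. Thus $\pi P=\pi Q+\operatorname{cone}\{\pi r_1,\dots,\pi r_{k-1}\}$ has the form (2), with $c\pi r_j\le0$ for all $j$.

Let $z=\pi x$, with $x\in P$, be a lattice point of $\pi P$. For any integer $\lambda\ge gx$, the point $z+\lambda r=x+(\lambda-gx)r$ is a lattice point of $P$. Therefore $cz=c(z+\lambda r)\le d$. By induction, $cx\le d$ holds on $(\pi P)^{(t)}$ for some $t$.

Finally, $\pi X\subset Y$ implies $\pi(X')\subset Y'$. Indeed, if an integral vector $w$ is at most $\delta$ on $Y$, then the integral vector $w\pi$ is at most $\delta$ on $X$, and hence at most $\lfloor\delta\rfloor$ on $X'$. Applying this $t$ times gives $\pi(P^{(t)})\subset(\pi P)^{(t)}$. So $cx=c\pi x\le d$ for all $x\in P^{(t)}$. ∎

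## 4. Some remarks

(i) For $k=0$ only Case 1 occurs. This proves Chvátal's theorem for all compact convex sets, including irrational polytopes, with no induction and no approximation by rational polyhedra. Sets of lower dimension need no separate treatment, and sets without lattice points are covered by $c=0$, $d=-1$. The integrality of the $r_j$ cannot be dropped, as the ray of slope $\sqrt2$ in [12] shows.

(ii) Case 1 uses only cuts whose left-hand sides belong to the finite set $W\cup\{c\}$. This set depends on $c$ and $\rho$ alone, and is the same in all rounds.

(iii) Since $W$ has $m^n$ elements, the bound on $t$ that can be read off from (6) is large, and it depends on $\rho$. For $P=\{x\mid Ax\le b\}$ with $A$ integral, a bound depending only on $A$ was given by Cook, Gerards, Schrijver and Tardos [5]. We make no claim of improving the known bounds.
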